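# AsyKQN: Superlinear Asynchronous Vertical Federated Learning in Which Each Party Pays Only for Its Own Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), parties of unequal speed train one model on different features of the same samples. AsySQN combines asynchronous updates with quasi-Newton steps, but its convergence bounds get worse with each of these ingredients. We propose an asynchronous kernel quasi-Newton framework, AsyKQN, in which both provably help. Suppose that party $\ell$ needs time $T_\ell$ per full-batch update and that its features contribute $\kappa_\ell$ to the condition number. For every smooth convex loss with $\ell_2$ regularization, a parameter-free algorithm converges globally and superlinearly, at a dimension-free rate governed by $\sum_\ell\kappa_\ell T_\ell^3$. A second algorithm allows regularizers of condition number $\chi_\ell$. Up to a logarithmic factor, it reaches accuracy $\epsilon$ in time
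$$\max_\ell T_\ell\left(\kappa_\ell^{1/3}\log^{2/3}(1/\epsilon)+\sqrt{\chi_\ell}\,\log(1/\epsilon)\right).$$
We prove a matching lower bound for randomized methods with the same access to the data. We also give a variance-reduced version for mini-batches.

## 1 Introduction

In VFL, $q$ parties hold different features of the same $n$ samples. Training has two main costs: every update requires communication, and some parties compute much more slowly than others. Zhang et al. [1] addressed both with AsySQN, which adds local quasi-Newton scaling to the asynchronous methods of [2]. For strongly convex problems, they report $O(\epsilon^{-1}\log(1/\epsilon))$ epochs for its SGD version and $O(\log(1/\epsilon))$ epochs for its SVRG and SAGA versions. An epoch is a period in which every party updates.

These theorems do not show a benefit from curvature information or from asynchrony. The SVRG theorem asks for at least a constant multiple of $\eta_1\kappa^2(\sigma_2/\sigma_1)^2\log(1/\epsilon)$ epochs, and its step size must shrink with $\epsilon$. Here $\kappa$ is the condition number, $\sigma_2/\sigma_1$ bounds the conditioning of the quasi-Newton matrices, and $\eta_1$ bounds the number of updates in an epoch. Thus speeding up the fast parties makes the bound larger.

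Several lines of work give better guarantees in related settings.

* **First-order methods.** Asynchronous coordinate methods [3, 4], accelerated and saddle-point methods for VFL [5, 6], and methods with several time scales [7, 8] have at best a square-root dependence on conditioning. The square root is optimal in terms of the largest Hessian eigenvalue [9].
* **Trace bounds.** For linear models, the per-sample smoothness assumed in [1] also controls the trace of the data Hessian. On quadratics this permits about $\kappa^{1/3}$ iterations [10, 11]. For general smooth losses, the best result we know is that of Jin, Karmarkar, Sidford and Wang [12]. They use $\tilde O(\sqrt a)$ full gradients and $\tilde O(\kappa/a)$ sampled rows, which gives $\tilde O(\kappa^{1/3})$ data products at $a=\kappa^{2/3}$. In VFL, each of these products involves every party.
* **Asynchronous quasi-Newton methods.** DAve-QN [13] converges superlinearly, but only locally and for Lipschitz Hessians.

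We show that the cube-root law holds for each party separately. Table 1 translates the earlier bounds into our time model.

*Table 1. Order of the time needed with full-batch updates and $\ell_2$ regularization. Here $\Lambda=\log(1/\epsilon)$, $\kappa=1+\sum_\ell\kappa_\ell$, $C\log(2\kappa)\le\Lambda\le\min_\ell\kappa_\ell$, and $G\le 2+\log_2(T_{\max}/T_{\min})$.*

| Result | Time |
|---|---|
| Bound for AsySQN-SVRG [1] | at least $T_{\max}\,\eta_1\kappa^2\Lambda$ |
| Accelerated gradient descent | $T_{\max}\sqrt\kappa\,\Lambda$ |
| Sample reuse [12] | $T_{\max}\,\kappa^{1/3}$ times polylogarithmic factors |
| Theorem 1 | $(\sum_\ell\kappa_\ell T_\ell^3)^{1/3}\Lambda^{2/3}$ |
| Theorem 2 | $(G\log(2nG))^{1/3}\max_\ell T_\ell\kappa_\ell^{1/3}\Lambda^{2/3}$ |
| Theorem 4 (lower bound) | $\max_\ell T_\ell\kappa_\ell^{1/3}\Lambda^{2/3}$ |

Our contributions are the following.

* We obtain a global superlinear rate for asynchronous VFL. It needs no step size, Lipschitz Hessian, gradient bound, or assumption on the quasi-Newton matrices.
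* We bound the total time by the largest of $q$ separate costs, each depending only on one party's speed and data. The result extends to general smooth regularizers and to mini-batches.
* We prove that the full-batch bounds are optimal up to the factors shown in Table 1, including their dependence on $\epsilon$.

## 2 Methodology

### 2.1 Problem Formulation

We study the problem of [1]:
$$\min_w\ f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\mathcal L\Big(\sum_{\ell=1}^q w_\ell^\top(x_i)_\ell,\ y_i\Big)+\lambda\sum_{\ell=1}^q g_\ell(w_\ell).\tag{P}$$
Party $\ell$ holds $w_\ell$ and the features $(x_i)_\ell\in\mathbb R^{d_\ell}$. The labels are shared.

Let the loss be convex and $L_0$-smooth in its first argument. Let $\lambda g_\ell$ be $\mu_\ell$-strongly convex and $\chi_\ell\mu_\ell$-smooth. Rescale $w_\ell$ by $\sqrt{\mu_\ell}$, and let $X_\ell$ have rows $\sqrt{L_0/(n\mu_\ell)}\,(x_i)_\ell^\top$. Writing $Xw=\sum_\ell X_\ell w_\ell$, we obtain
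$$f(w)=\Phi(Xw)+\sum_\ell\Big(\tfrac12\|w_\ell\|^2+r_\ell(w_\ell)\Big),\tag{1}$$
where $\Phi$ is convex and 1-smooth and each $r_\ell$ is convex. The three examples in [1] are logistic regression, least-squares SVM and ridge regression. All have $r_\ell=0$ and $\chi_\ell=1$.

Let $w^*$ be the minimizer, $f^*=f(w^*)$, and $\Delta=f(w^0)-f^*$. We call $w$ an *$\epsilon$-solution* if $f(w)-f^*\le\epsilon\Delta$.

An *update* of party $\ell$ consists of at most one product with $X_\ell^\top$, one gradient of $r_\ell$, and one product with $X_\ell$. The party receives and sends $n$ numbers. This is the data access of an AsySQN update with batch size $n$.

### 2.2 AsyKQN Framework

When $r_\ell=0$, the dual of (1) is
$$\min_{\alpha\in\mathbb R^n}\ \Phi^*(\alpha)+\tfrac12\sum_\ell\alpha^\top K_\ell\alpha,\qquad K_\ell=X_\ell X_\ell^\top .$$
The primal Hessian changes with $w$ and couples the parties. In contrast, each private dual Hessian $K_\ell$ is constant and belongs to one party. Information about it never becomes stale.

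A *coordinator* approximates these matrices from the predictions it receives and handles the loss exactly. It needs only the labels, so any party can host it. We charge time for updates and treat the coordinator's subproblems as solved exactly at no charge. Section 4 describes their size.

### 2.3 AsyKQN-Type Algorithms for VFL

**AsyKQN-SR1.** This algorithm applies when $r_\ell=0$ and starts from $w^0=0$. Party $\ell$ stores a matrix $U_\ell$ with orthonormal columns, initially empty. The coordinator stores the published columns of $Z_\ell=X_\ell U_\ell$.

> **Algorithm 1.**
>
> At the start and whenever columns arrive, the coordinator minimizes $\Phi(\sum_\ell Z_\ell c_\ell)+\frac12\sum_\ell\|c_\ell\|^2$ and sets $\alpha=\nabla\Phi(\sum_\ell Z_\ell c_\ell)$. The current model is $w_\ell=U_\ell c_\ell$.
>
> Each party repeats the following without waiting for the others.
> 1. Read $a$, the time average of $\alpha$ since its previous read. The first read uses the initial $\alpha$.
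> 2. Draw $\xi\sim N(0,I_n)$. Orthonormalize $X_\ell^\top a$ and then $X_\ell^\top\xi$ against $U_\ell$, appending each result unless it is zero.
> 3. Publish the new columns of $X_\ell U_\ell$.

Each repetition costs two updates. With $B=Z_\ell Z_\ell^\top$, processing a vector $a$ adds
$$\frac{(K_\ell-B)aa^\top(K_\ell-B)}{a^\top(K_\ell-B)a}$$
to $B$. This is the symmetric rank-one (SR1) secant formula. Random SR1 directions appear in [14]. Minimization over accumulated directions goes back to Nemirovski; see [15].

**AsyKQN-RF.** This algorithm uses random features. Define the effective dimension
$$D_\ell(t)=\operatorname{tr}K_\ell(K_\ell+tI)^{-1}.$$
Round each update time $T_\ell$ up to a power of two. Parties with the same rounded value $h$ form a *class*. Let $G$ be the number of classes.

Fix $\nu>0$ and $\gamma=1/20$. Let $H$ be the least power of two satisfying
$$H\ge140\max\{\nu\sqrt G,\ \max_\ell T_\ell\sqrt{\chi_\ell}\}.$$
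For a class $\mathcal G$ of period $h$ and a failure probability $\delta$, put
$$m=\frac H{2h},\quad c=\gamma m,\quad t=\frac{4\nu^2}{h^2},\quad \zeta_\ell=\frac{2\chi_\ell}c,\quad k=1+\Big\lfloor40\log\frac{2nG}\delta\ \max_{\ell\in\mathcal G}D_\ell\Big(\frac{\nu^2}{T_\ell^2}\Big)\Big\rfloor .$$
Upper bounds may be used in place of $D_\ell$.

> **Algorithm 2.**
>
> *Setup.* Each party sends $X_\ell w^0_\ell$, and also $X_\ell\xi_{\ell i}$ for $k$ independent standard Gaussian vectors $\xi_{\ell i}$. For each class, the coordinator forms
> $$\hat K=\frac1k\sum_{\ell\in\mathcal G}\sum_{i=1}^k(X_\ell\xi_{\ell i})(X_\ell\xi_{\ell i})^\top,\qquad M_{\mathcal G}=\frac2c(2\hat K+tI).$$
> The initial state is $(w^0,z^0,\alpha^0)=(w^0,w^0,\nabla\Phi(Xw^0))$.
>
> *One stage.* Each class divides $[0,H)$ into $2m$ windows of length $h$. The odd windows form one *chain* and the even windows another. Each chain has its own variables, initialized from the state with $w^{-1}=w^0$ and $a^0=\alpha^0$.
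> 1. In window $j$ of a chain, put $\tilde w^j=2w^{j-1}-w^{j-2}$. The class supplies $p_{\mathcal G}=\sum_{\ell\in\mathcal G}X_\ell\tilde w^j_\ell$ and $a_{\mathcal G}=a^{j-1}$.
> 2. At each moment, $\alpha$ minimizes $\Phi^*(\alpha)+\sum_{\mathcal G}\big(\frac12\|\alpha-a_{\mathcal G}\|_{M_{\mathcal G}}^2-\langle p_{\mathcal G},\alpha\rangle\big)$.
> 3. When the window ends, the class receives the window average $a^j$ of $\alpha$. Party $\ell$ computes
> $$z_\ell^j=\frac{\zeta_\ell z_\ell^{j-1}+\tilde w_\ell^j}{1+\zeta_\ell},\qquad w_\ell^j=\frac{c\,w_\ell^{j-1}-X_\ell^\top a^j-\nabla r_\ell(z_\ell^j)}{1+c}$$
> and returns $X_\ell w_\ell^j$.
>
> *Restart.* The next state consists of the averages of $w_\ell^j$ and $z_\ell^j$ over both chains and $1\le j\le m$, together with the time average of $\alpha$.

A party computes for one chain while the other is in use, so its answer arrives before it is needed. Classes synchronize only between stages. The ingredients come from random-feature preconditioning [16], primal-dual extrapolation [17], window averaging on several time scales [7, 8], and the dual form of acceleration in [18].

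**AsyKQN-SVRG.** For mini-batches, we use the gradient correction of SVRG [19] and DANE [20]. The condition number $\kappa$ is defined in Section 3.1.

> **Algorithm 3.** Repeat the following from the current point $\tilde w$.
> 1. Compute $\nabla f(\tilde w)$ and draw $\lceil36\kappa\rceil$ independent uniform indices.
> 2. Form the average, over these indices, of $\psi_i(w)=f_i(w)-\langle\nabla f_i(\tilde w)-\nabla f(\tilde w),w\rangle$.
> 3. Replace $\tilde w$ by a $1/(8\kappa^2)$-solution of this problem, computed by Algorithm 2 started at $\tilde w$.

## 3 Convergence Analysis

### 3.1 Preliminaries

**Assumption 1.** In (1), $\Phi$ is convex and 1-smooth, $r_\ell$ is convex and $(\chi_\ell-1)$-smooth, and $\|X_\ell\|_F^2\le\kappa_\ell$ for some $\kappa_\ell>0$.

**Assumption 2.** Party $\ell$ completes an update, including its communication, within time $T_\ell$. Only finitely many updates occur in bounded time.

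With the global iteration counter as the clock, Assumptions 4 and 5 of [1] give $T_\ell=O(\eta_1+\tau_1)$, where $\tau_1$ is their delay bound. If speeds are constant, time $NT_{\max}$ contains at most $N$ epochs. Write
$$\kappa=\sum_\ell\kappa_\ell+\max_\ell\chi_\ell,\qquad \kappa_{\rm eff}=\sum_\ell\kappa_\ell\Big(\frac{T_\ell}{T_{\max}}\Big)^3,\qquad\Lambda=\log\frac1\epsilon .$$
Then $f$ is 1-strongly convex and $\kappa$-smooth. Throughout, $\epsilon,\delta\in(0,1/2]$, and $C,c_0$ denote positive absolute constants.

We repeatedly use the standard inequality for a convex $L$-smooth function $F$:
$$F(x)\ge F(x')+\langle\nabla F(x'),x-x'\rangle+\frac1{2L}\|\nabla F(x)-\nabla F(x')\|^2.\tag{2}$$

### 3.2 Convergence Analyses

**Theorem 1 (AsyKQN-SR1).** Let Assumptions 1 and 2 hold with $r_\ell=0$. For every $N>0$, with probability at least $1-Cqe^{-c_0N}$, the model at time $NT_{\max}$ satisfies
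$$f(w)-f^*\le2\Delta\Big(1+\sqrt{N/\kappa_{\rm eff}}\Big)^{-c_0N}.$$
The schedule may depend on the data and on the random draws. In particular, an $\epsilon$-solution is reached with probability at least $1-\delta$ for
$$N=O\Big(\kappa_{\rm eff}^{1/3}\Lambda^{2/3}+\frac{\Lambda}{\log(2+\Lambda/\kappa_{\rm eff})}+\log\frac q\delta\Big).$$

**Theorem 2 (AsyKQN-RF).** Let Assumptions 1 and 2 hold, and let $\epsilon\le1/(2\kappa)$. With probability at least $1-\delta$, Algorithm 2 finds an $\epsilon$-solution in time
$$O\Big(\log\frac{2nG}\delta\ \max_\ell T_\ell D_\ell\Big(\frac{\nu^2}{T_\ell^2}\Big)+\Lambda\nu\sqrt G+\Lambda\max_\ell T_\ell\sqrt{\chi_\ell}\Big).\tag{3}$$
For a suitable $\nu$, this is
$$O\Big(\max_\ell T_\ell\Big[\Big(G\log\frac{2nG}\delta\Big)^{1/3}\kappa_\ell^{1/3}\Lambda^{2/3}+\sqrt{\chi_\ell}\,\Lambda\Big]\Big).\tag{4}$$

**Theorem 3 (AsyKQN-SVRG).** In the setting of Section 2.1, suppose that $L_0\|(x_i)_\ell\|^2\le\mu_\ell\kappa_\ell$ for all $i,\ell$. Let $T_\ell$ now bound the time of an update restricted to $b$ samples. With probability at least $1-\delta$, Algorithm 3 finds an $\epsilon$-solution in time
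$$O\Big(\log\frac1{\delta\epsilon}\Big[\Big\lceil\frac nb\Big\rceil T_{\max}+\Gamma\Big\lceil\frac\kappa b\Big\rceil\max_\ell T_\ell\big(\kappa_\ell^{1/3}+\sqrt{\chi_\ell}\big)\Big]\Big),$$
where $\Gamma$ is polylogarithmic in $\kappa$, $T_{\max}/T_{\min}$, $1/\delta$ and $\Lambda$.

**Theorem 4 (lower bound).** Consider any randomized method that accesses $X_\ell$ and $r_\ell$ only through updates, each taking time $T_\ell$. All other computation and communication are free. Let $\epsilon\le(2\kappa)^{-C}$. Suppose that, on every instance satisfying Assumption 1, the method returns an $\epsilon$-solution by time $T$ with probability at least $1/2$. Then, for each $\ell$,
$$T\ge c_0T_\ell\kappa_\ell^{1/3}\Lambda^{2/3}\quad\text{if }\kappa_\ell\ge\Lambda,\qquad\quad T\ge c_0T_\ell\sqrt{\chi_\ell}\,\Lambda\quad\text{if }\chi_\ell\ge2.$$
The first bound already holds for ridge regression with $n,d_\ell=O(1+T/T_\ell)$.

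**Remark 1 (optimality).** Take $\epsilon$ as in Theorem 4 and $\delta$ constant. Suppose that every party has $\kappa_\ell\ge\Lambda$ or $\chi_\ell\ge2$. Then (4) is optimal up to $O((G\log(2nG))^{1/3})$. For $\ell_2$ regularization, Theorem 1 is optimal up to $O(q^{1/3})$, and hence up to a constant when the number of parties is fixed.

**Remark 2 (size of the gain).** Ignore logarithms. For $q$ parties with equal speeds and equal $\kappa_\ell$, (4) improves on [12] by $q^{1/3}$. For two parties with $(T_1,\kappa_1)=(s,1)$ and $(T_2,\kappa_2)=(1,s^3)$, our time is $s$, compared with $s^2$ for [12]. Since $D_\ell(t)\le d_\ell$, (3) also shows that a party with few features is cheap however badly they are conditioned.

**Remark 3 (scope).** Our guarantees concern new algorithms for (P), not the L-BFGS recursion of [1]. Theorem 4 counts accesses to the data and is not a lower bound for arbitrary communication protocols. We do not claim optimality for small batches, where accelerated variance reduction [21] can be faster than Theorem 3.

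## 4 Complexity Analyses

### 4.1 Computation Complexity Analysis

A full-batch update costs $O(nd_\ell)$ operations and one regularizer gradient. This includes the orthogonalization in Algorithm 1, because $U_\ell$ has at most $n$ columns. Unlike L-BFGS, that algorithm keeps all its directions.

Suppose the coordinator holds $k_{\rm tot}$ columns. In Algorithm 1, it solves a smooth, strongly convex problem with $n$ samples and $k_{\rm tot}$ features. In Algorithm 2, $\sum_{\mathcal G}M_{\mathcal G}$ is a multiple of the identity plus a matrix of rank at most $k_{\rm tot}$. The dual of its subproblem therefore has the same form, with the loss replaced by a Moreau envelope. Neither subproblem accesses the feature data, but this uncharged work can be substantial when the $d_\ell$ are small.

### 4.2 Communication Complexity Analysis

Each update moves $O(n)$ numbers, or $O(b)$ numbers in Theorem 3. No parameter vector or gradient in $\mathbb R^{d_\ell}$ is sent. After setup, Algorithm 2 needs only the sums of predictions within each class. These can be formed by the masked aggregation of [1].

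## 5 Privacy Security Analysis

For an orthogonal matrix $O$, replace $(X_\ell,r_\ell,w^0_\ell)$ by $(X_\ell O,\ r_\ell\circ O,\ O^\top w^0_\ell)$. All local vectors rotate accordingly, and Gaussian vectors are rotation invariant. The messages therefore have the same distribution. Thus the rotational ambiguity used in the privacy argument of [1] remains.

This is a weak guarantee. The coordinator learns approximations of the local kernels, and may learn a low-dimensional $X_\ell$ up to rotation. We make no stronger privacy claim.

## 6 Conclusion

Learning curvature in the dual gives a superlinear rate for asynchronous VFL and lets each party pay only for its own features. For full-batch updates, the resulting time bounds are optimal up to the stated factors. The optimal dependence on individual speeds for small batches remains open.

## Appendix A: Proof of Theorem 1

Write $e(s)=f(w(s))-f^*$. The model $w(s)$ minimizes $f$ over the product of the published subspaces, and these only grow. Hence $e$ is nonincreasing, and for $s\le s'$,
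$$\langle\nabla f(w(s')),w(s)-w(s')\rangle=0,\qquad\|\alpha(s)-\alpha(s')\|^2\le2(e(s)-e(s')).\tag{5}$$
The second relation follows from the first and (2) applied to $\Phi$.

**Lemma 1.** Let $s\ge6T_{\max}$. Suppose that the projection $P$ onto party $\ell$'s published subspace at time $s$ satisfies $\|X_\ell(I-P)\|^2\le\varrho_\ell$, for each $\ell$. Then, for every $u>0$,
$$e(s+u)\le\frac{14}u\Big(\sum_\ell T_\ell^2\varrho_\ell\Big)^{1/2}e(s-6T_{\max}).$$

*Proof.* Fix a party, with read times $0=s_0<s_1<\cdots$. The windows $I_j=[s_{j-1},s_j)$ have length at most $2T_\ell$. Let $a_j$ be the average of $\alpha$ over $I_j$. Let $P_j$ project onto the subspace obtained after processing read $j$, so that $(I-P_j)X_\ell^\top a_j=0$.

During $I_j$, the published projection is $P_{j-2}$. Optimality of $w(\tau)$ gives, for $\tau\in I_j$ and $j\ge3$,
$$\nabla_\ell f(w(\tau))=(I-P_{j-2})X_\ell^\top\alpha(\tau)=(I-P_{j-2})X_\ell^\top(\alpha(\tau)-a_{j-2}).$$
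Put $Y_j=\int_{I_j\cap[s,s+u]}\nabla_\ell f(w(\tau))\,d\tau$. The residual bound $\varrho_\ell$ persists after time $s$. By (5),
$$\|Y_j\|^2\le8T_\ell^2\varrho_\ell\,(e(s_{j-3})-e(s_j)).$$

If the whole window lies in $[s,s+u]$, then $Y_j=|I_j|(I-P_{j-2})X_\ell^\top a_j$ belongs to the range of $P_j-P_{j-2}$. Such vectors are mutually orthogonal when their indices have the same parity. Split the sum into even windows, odd windows, and at most two partial windows. This gives
$$\Big\|\sum_jY_j\Big\|^2\le4\sum_j\|Y_j\|^2\le96\,T_\ell^2\varrho_\ell\,e(s-6T_{\max}),$$
where the last sum telescopes with multiplicity three.

Finally, convexity and (5) give
$$u\,e(s+u)\le\int_s^{s+u}\langle\nabla f(w(\tau)),w(\tau)-w^*\rangle\,d\tau=\Big\langle\int_s^{s+u}\nabla f(w(\tau))\,d\tau,\ w(s)-w^*\Big\rangle .$$
Apply Cauchy–Schwarz with $\|w(s)-w^*\|^2\le2e(s)$ and $\sqrt{192}<14$. ∎

We use the following consequence of [22, Corollary 10.9], with target rank and oversampling both equal to $p\ge4$. If $\Omega$ is standard Gaussian with $2p$ columns and $P$ projects onto the range of $A\Omega$, then
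$$\|(I-P)A\|^2\le C\|A\|_F^2/p$$
with probability at least $1-6e^{-p}$. If $2p$ exceeds the rank of $A$, the left side is zero almost surely.

*Proof of Theorem 1.* We may assume that $N$ exceeds an absolute constant, since otherwise the probability bound is vacuous. Let $T=NT_{\max}$.

By time $T/2$, under every schedule, party $\ell$ has published its first $2\lfloor T/(8T_\ell)\rfloor$ Gaussian directions. Apply the cited bound to $A=X_\ell^\top$. Except with probability $6qe^{-\lfloor N/8\rfloor}$, we may take $\varrho_\ell=O(\kappa_\ell T_\ell/T)$ for all parties from then on.

Put $x=\sqrt{N/\kappa_{\rm eff}}$. Lemma 1 becomes
$$e(s+u)\le\frac{CT_{\max}}{xu}\,e(s-6T_{\max}).$$
Choose $u=2CT_{\max}\max\{1,1/x\}$. Each block of length $u+6T_{\max}$ in $[T/2,T]$ divides the error by at least $2\max\{1,x\}$. There are at least $\lfloor c_0N\min\{1,x\}\rfloor$ such blocks. Treating $x\le1$ and $x>1$ separately gives the claimed rate, after decreasing $c_0$.

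Solving for $N$ gives the first term of the stated count when $\Lambda\le\kappa_{\rm eff}$, and the second otherwise. The third term controls the failure probability. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** For a class $\mathcal G$, put $K=\sum_{\ell\in\mathcal G}K_\ell$. With probability at least $1-\delta/G$,
$$K\preceq2\hat K+tI\preceq3K+2tI.\tag{6}$$

*Proof.* Let $D=\max_{\ell\in\mathcal G}D_\ell(t)$. The case $D=0$ is trivial. Since $t\ge\nu^2/T_\ell^2$, we have $k\ge40D\log(2nG/\delta)$.

Let $E=(K+tI)^{-1/2}$. The Gaussian vector $u=EX_\ell\xi$ has covariance $\Sigma_\ell=EK_\ell E$, whose trace is at most $D$. Hölder's inequality and the Gaussian moments give, for integers $p\ge1$,
$$\mathbb E(uu^\top)^p\preceq(2p-1)!!\,D^{p-1}\Sigma_\ell\preceq p!\,(2D)^{p-1}\Sigma_\ell .$$
Take $\beta=1/(10D)$. Summing the exponential series and using $\log A\preceq A-I$ yields
$$\log\mathbb Ee^{\pm\beta uu^\top}\preceq(\pm1+\tfrac14)\beta\Sigma_\ell .$$

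For independent symmetric matrices $Y_i$, one has $\mathbb E\operatorname{tr}e^{\sum Y_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{Y_i}}$ [23, Lemma 3.4]. Including one deterministic summand, we get
$$\mathbb E\operatorname{tr}\exp\big(\beta k\,E(\pm(\hat K-K)-K/4)E\big)\le n .$$
By Markov's inequality, except with probability $2ne^{-\beta k/4}\le\delta/G$,
$$\pm(\hat K-K)\preceq K/4+(K+tI)/4\preceq(K+tI)/2 .$$
This implies (6). ∎

Assume (6) for all classes from now on. Let $\alpha^*=\nabla\Phi(Xw^*)$, so that $X_\ell^\top\alpha^*+w_\ell^*+\nabla r_\ell(w^*_\ell)=0$.

Subtract $w^*$ from all $w$ and $z$ variables, and subtract $\alpha^*$ from all $\alpha$ and $a$ variables. Replace $r_\ell$ by
$$r_\ell(w^*_\ell+\cdot)-r_\ell(w^*_\ell)-\langle\nabla r_\ell(w_\ell^*),\cdot\rangle .$$
The parties' recursions are unchanged, and now $r_\ell\ge0$ is minimized at zero. Define
$$\Psi=\|\alpha\|^2+\sum_\ell\Big(\|w_\ell\|^2+r_\ell(z_\ell)+\frac{\|X_\ell^\top\alpha\|^2}{\chi_\ell}\Big).$$

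**Lemma 3.** Each stage reduces $\Psi$ by at least a factor of two.

*Proof.* Before the shift, the coordinator's optimality condition is
$$\alpha=\nabla\Phi\Big(\sum_{\mathcal G}[p_{\mathcal G}-M_{\mathcal G}(\alpha-a_{\mathcal G})]\Big).$$
Adding two instances of (2) therefore gives, in the shifted variables,
$$\|\alpha\|^2\le\sum_{\mathcal G}\langle\alpha,\ p_{\mathcal G}-M_{\mathcal G}(\alpha-a_{\mathcal G})\rangle.\tag{7}$$

*One chain.* Fix a class and a chain, and write $M=M_{\mathcal G}$. Here $X$ and $w$ refer only to the parties of that class. Write $\dot x^j=x^j-x^{j-1}$ for any sequence $x$. By Jensen's inequality, the average of the class's term in (7) over window $j$ is at most
$$A_j=\langle X^\top a^j,\tilde w^j\rangle-\tfrac12\big(\|a^j\|_M^2-\|a^{j-1}\|_M^2+\|\dot a^j\|_M^2\big).$$
Put $v^j_\ell=\nabla r_\ell(z_\ell^j)$ and $y^j=X^\top a^j+v^j$. The recursions give
$$y^j=-w^j-c\dot w^j,\qquad \tilde w^j=w^j-(\dot w^j-\dot w^{j-1}),\qquad\tilde w_\ell^j=z_\ell^j+\zeta_\ell\dot z_\ell^j .$$
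We bound the two parts of $\langle X^\top a^j,\tilde w^j\rangle=\langle y^j,\tilde w^j\rangle-\langle v^j,\tilde w^j\rangle$.

First, applying (2) twice and using $\zeta_\ell/(2\chi_\ell)=1/c$,
$$\langle v_\ell^j,\tilde w_\ell^j\rangle\ge r_\ell(z^j_\ell)+\frac{\|v_\ell^j\|^2}{2\chi_\ell}+\zeta_\ell\big(r_\ell(z_\ell^j)-r_\ell(z_\ell^{j-1})\big)+\frac{\|\dot v_\ell^j\|^2}c.\tag{8}$$
Second,
$$\langle y^j,w^j\rangle=-\|w^j\|^2-\frac c2\big(\|w^j\|^2-\|w^{j-1}\|^2+\|\dot w^j\|^2\big).\tag{9}$$
Since $\dot w^0=0$, summation by parts and Young's inequality give
$$-\sum_{j=1}^m\langle y^j,\dot w^j-\dot w^{j-1}\rangle\le\frac c2\sum_{j=1}^m\|\dot w^j\|^2+\frac1{2c}\Big(\|y^m\|^2+\sum_{j=2}^m\|\dot y^j\|^2\Big).\tag{10}$$

By (6), $M\succeq2K/c$. Also $\zeta_\ell r_\ell(z^m_\ell)\ge\|v_\ell^m\|^2/c$ by (2). Thus
$$\frac{\|\dot y^j\|^2}{2c}\le\frac12\|\dot a^j\|_M^2+\frac{\|\dot v^j\|^2}c,\qquad\frac{\|y^m\|^2}{2c}\le\frac12\|a^m\|_M^2+\sum_\ell\zeta_\ell r_\ell(z_\ell^m).$$
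Combining these bounds with (8)–(10), we obtain
$$\sum_{j=1}^mA_j+\frac c2\|w^m\|^2+\sum_{j=1}^m\sum_{\ell\in\mathcal G}\Big(\|w^j_\ell\|^2+r_\ell(z^j_\ell)+\frac{\|v^j_\ell\|^2}{2\chi_\ell}\Big)\le E_{\mathcal G},\tag{11}$$
where
$$E_{\mathcal G}=\frac12\|\alpha^0\|_M^2+\frac c2\|w^0\|^2+\sum_{\ell\in\mathcal G}\zeta_\ell r_\ell(z_\ell^0).$$

*The whole stage.* By (6) and $c=\gamma m$,
$$\frac{E_{\mathcal G}}m\le\frac{2t\|\alpha^0\|^2}{\gamma m^2}+\sum_{\ell\in\mathcal G}\Big(\frac{3\|X_\ell^\top\alpha^0\|^2+2\chi_\ell r_\ell(z_\ell^0)}{\gamma m^2}+\frac\gamma2\|w_\ell^0\|^2\Big).$$
The choice of $H$ ensures $3\chi_\ell\le\gamma^2m^2$ and $\sum_{\mathcal G}2t/m^2=32G\nu^2/H^2\le\gamma^2$. Hence $\sum_{\mathcal G}E_{\mathcal G}/m\le\gamma\Psi$.

Let bars denote stage averages, and let $\hat w_\ell$ be the mean of the two final iterates $w_\ell^m$. Divide (11) by $2m$ and sum over both chains and all classes. Then (7) and convexity give
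$$\|\bar\alpha\|^2+\sum_\ell\Big(\|\bar w_\ell\|^2+r_\ell(\bar z_\ell)+\frac{\|\bar v_\ell\|^2}{2\chi_\ell}+\frac\gamma2\|\hat w_\ell\|^2\Big)\le\gamma\Psi.\tag{12}$$

It remains to control the last term of the potential. Averaging $y^j=-w^j-c\dot w^j$ gives
$$X_\ell^\top\bar\alpha=-\bar v_\ell-\bar w_\ell-\gamma\hat w_\ell+\gamma w_\ell^0 .$$
Since $\chi_\ell\ge1$, (12) implies $\sum_\ell\|X_\ell^\top\bar\alpha\|^2/\chi_\ell\le(8\gamma+4\gamma^2)\Psi$. The new potential is therefore at most $(9\gamma+4\gamma^2)\Psi<\Psi/2$. ∎

*Proof of Theorem 2.* Initially, (2) gives
$$\|\alpha^0\|^2+\|w^0\|^2+\sum_\ell r_\ell(z_\ell^0)\le2\Delta$$
in the shifted variables. Hence $\Psi\le2\kappa\Delta$. At every restart, smoothness gives $f(w)-f^*\le\kappa\Psi/2$. By Lemma 3, $\lceil\log_2(\kappa^2/\epsilon)\rceil=O(\Lambda)$ stages suffice.

A stage takes time at most $H+T_{\max}\le2H$. The coordinator obtains $X_\ell\bar w_\ell$ by averaging predictions it already holds. Setup takes time at most $\max_{\mathcal G}h(k+1)$. These bounds prove (3).

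For (4), use $D_\ell(t)\le\kappa_\ell/t$ and choose
$$\nu^3=\frac{\log(2nG/\delta)}{\Lambda\sqrt G}\max_\ell\kappa_\ell T_\ell^3 .\qquad∎$$

## Appendix C: Proof of Theorem 3

In the rescaled coordinates, each $f_i$ and $\psi_i$ is 1-strongly convex and $\kappa$-smooth. Also $\mathbb E_i\psi_i=f$. Write $\tilde e=f(\tilde w)-f^*$. The next lemma uses the standard stability argument for empirical minimizers [24].

**Lemma 4.** Let $\hat w_m$ minimize $\sum_{j\le m}\psi_{i_j}$ for independent uniform indices, where $m\ge36\kappa$. Then $\hat e:=\mathbb Ef(\hat w_m)-f^*\le\tilde e/8$.

*Proof.* Add an independent index $i=i_{m+1}$. The enlarged sum is $(m+1)$-strongly convex, and its gradient at $\hat w_m$ is $\nabla\psi_i(\hat w_m)$. Hence
$$\psi_i(\hat w_m)-\psi_i(\hat w_{m+1})\le\|\nabla\psi_i(\hat w_m)\|\,\|\hat w_m-\hat w_{m+1}\|\le\frac{\|\nabla\psi_i(\hat w_m)\|^2}{m+1}.$$
Independence gives $\mathbb E\psi_i(\hat w_m)=\mathbb Ef(\hat w_m)$. Exchangeability and optimality of $\hat w_{m+1}$ give $\mathbb E\psi_i(\hat w_{m+1})\le f^*$.

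The SVRG variance bound [19], which follows from (2), is
$$\mathbb E_i\|\nabla\psi_i(w)\|^2\le4\kappa\,(f(w)-f^*+\tilde e).$$
Thus $\hat e\le(\hat e+\tilde e)/9$, which proves the claim. ∎

*Proof of Theorem 3.* The sampled problem has the form (1) with the same bounds $\kappa_\ell,\chi_\ell$, because each party absorbs its block of the linear term into $r_\ell$.

Its gradient at $\tilde w$ is $\nabla f(\tilde w)$, so its initial gap is at most $\|\nabla f(\tilde w)\|^2/2\le\kappa\tilde e$. If Algorithm 2 succeeds, its output satisfies $\|w^+-\hat w_m\|^2\le\tilde e/(4\kappa)$. Smoothness then gives
$$f(w^+)-f^*\le2(f(\hat w_m)-f^*)+\kappa\|w^+-\hat w_m\|^2\le2(f(\hat w_m)-f^*)+\tilde e/4 .$$
By Lemma 4, the expected error, multiplied by the indicator that no call has failed, is at least halved in each iteration.

Run $S=\lceil\log_2(2/(\delta\epsilon))\rceil$ iterations, each with failure probability $\delta/(2S)$. A union bound and Markov's inequality give an $\epsilon$-solution with probability at least $1-\delta$.

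A full gradient takes time $O(\lceil n/b\rceil T_{\max})$. An update on the sampled problem takes time $O(\lceil\kappa/b\rceil T_\ell)$. Apply (4) with accuracy $1/(8\kappa^2)$ to obtain the stated total. ∎

## Appendix D: Proof of Theorem 4

We use the method of exposing a random matrix one query at a time, as in [25]. The high-accuracy lower bounds of [26, 27] use dimension quadratic in the number of queries. A trace constraint requires linear dimension, which the next lemma provides.

**Lemma 5.** Let $J\ge1$, $k=4J$ and $0<\rho<1$. Let $W$ be Haar distributed on the unitary group $U(k)$, and let $y$ be a fixed unit vector. Suppose a randomized algorithm makes at most $J-1$ products with $W$ or $W^*$ and outputs $w$. If $\|y-(I-\rho W)w\|^2\le\epsilon$ with probability at least $1/2$, then
$$\Lambda\le2+8J\log\frac1\rho+4\log\frac1{1-\rho}.$$

*Proof.* Condition on the algorithm's random seed. Add $Ww$ as a final query. By orthogonalizing and padding, assume that exactly $J$ queries each enlarge by one dimension the subspace $D$ on which $W$ is known. Conditionally on the answers, unitary invariance makes $W|_{D^\perp}$ a uniform isometry onto $(WD)^\perp$. Write $m=\dim D^\perp$.

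*The potential.* Define
$$F=P_{D^\perp}(I-\rho WP_D)^{-1},\qquad x=Fy,\qquad S=\rho F|_{(WD)^\perp}.$$
The map $F$ projects onto $D^\perp$ along $(I-\rho W)D$, and $\|F\|\le1/(1-\rho)$. At the end $w\in D$, so
$$\|y-(I-\rho W)w\|\ge(1-\rho)\|x\|.\tag{13}$$

For $z\perp WD$, write $Fz+u=z+\rho Wu$ with $u\in D$. Both sums are orthogonal, so $\|Fz\|\le\|z\|$. Thus $\|S\|\le\rho$. Initially, $\|x\|=1$ and $|\det S|=\rho^k$.

*One query.* A query reveals unit vectors $v\perp D$ and $\omega=Wv\perp WD$. For a product with $W$, the algorithm chooses $v$ and $\omega$ is uniform. For a product with $W^*$, the roles are reversed.

Let $P$ project $D^\perp$ orthogonally onto its subspace $v^\perp$, and put $a=v^*S\omega$. Since $F(I-\rho W)v=v-S\omega$, the new projection is $F'=\Pi F$, where
$$\Pi z=Pz+\frac{v^*z}{1-a}\,PS\omega .$$
Choose orthonormal bases starting with $v$ and $\omega$, and let $S_{22}$ be the lower right block of $S$. The Schur complement formula and the expression for $\Pi$ give
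$$(a-1)\det S'=\det S-\det S_{22},\qquad(1-a)x'=Px+\big((v^*x)PS\omega-aPx\big).\tag{14}$$

For either type of query, the relative phase of $v$ and $\omega$ is uniform given their complex lines. Replacing $\omega$ by $e^{i\varphi}\omega$ multiplies $a$, $\det S$ and the last parenthesis in (14) by $e^{i\varphi}$. It leaves $S_{22}$ and $Px$ unchanged.

Jensen's formula states that the phase average of $\log|b_1+e^{i\varphi}b_2|$ is $\log\max\{|b_1|,|b_2|\}$. Since $|a|<1$, the average of $\log|1-a|$ is zero, and the average of $\log|\det S'|$ is at least $\log|\det S|$. Consequently, at every step,
$$\mathbb E\log|\det S|\ge k\log\rho.\tag{15}$$

*A product with $W^*$.* By subharmonicity, the phase average of $\log\|x'\|^2$ is at least $\log\|Px\|^2$. As $v$ is uniform, $\|Px\|^2/\|x\|^2$ has distribution $\mathrm{Beta}(m-1,1)$. The expected decrease in $\log\|x\|^2$ is therefore at most $1/(m-1)$.

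*A product with $W$.* Choose an $(m-2)$-dimensional subspace $E\subset D^\perp$ orthogonal to $v$ and $x$. In (14), the $E$-component of $(1-a)x'$ has norm $|v^*x|\,\|P_ES\omega\|$, independent of the phase. Apply subharmonicity to the one remaining coordinate. The phase average of $\log\|x'\|^2$ is at least
$$\log\big(\|Px\|^2+|v^*x|^2\|P_ES\omega\|^2\big)\ge\log\|x\|^2+\log\|P_ES\omega\|^2 .$$

Let $s_1,\dots,s_{m-2}$ be the leading singular values of $P_ES$. Interlacing and $\|S\|\le1$ give $\prod_i s_i\ge|\det S|$. In a singular basis, $\|P_ES\omega\|^2=\sum_{i\le m-2}s_i^2|\omega_i|^2$, and $\sum_{i\le m-2}|\omega_i|^2$ has distribution $\mathrm{Beta}(m-2,2)$. Concavity of the logarithm and symmetry yield
$$\mathbb E_\omega\log\|P_ES\omega\|^2\ge-\frac1{m-1}-\frac1{m-2}+\frac2{m-2}\log|\det S| .$$

*Summing the steps.* Before every query, $m-2\ge k/2$. By (15), either type of query decreases $\mathbb E\log\|x\|^2$ by at most $4/k+4\log(1/\rho)$.

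At the end, $Y=-\log((1-\rho)^2\|x\|^2)$ is nonnegative and satisfies
$$\mathbb EY\le1+4J\log\frac1\rho+2\log\frac1{1-\rho}.$$
By (13), success implies $Y\ge\Lambda$. Hence $\mathbb EY\ge\Lambda/2$, which proves the lemma. ∎

*Proof of Theorem 4.* Fix $\ell$, give the other parties zero features and $r_{\ell'}=0$, and take $w^0=0$. Party $\ell$ completes at most $N=\lfloor T/T_\ell\rfloor$ updates. Put $J=2N+1$ and $k=4J$. Identify $\mathbb C^k$ with $\mathbb R^{2k}$, so that transposition corresponds to taking the adjoint.

*First bound.* If $J\ge\kappa_\ell/288$, then $J\ge\kappa_\ell^{1/3}\Lambda^{2/3}/288$, because $\kappa_\ell\ge\Lambda$. Otherwise set
$$1-\rho=\sqrt{72J/\kappa_\ell}\le\tfrac12,\qquad A=\frac2{(1-\rho)^2},\qquad\beta^2=A\rho .$$
Consider the ridge regression objective
$$f(w)=\tfrac12\|\beta(I-W)w-\beta y\|^2+\tfrac12\|w-A(1-\rho)y\|^2+\tfrac12\|w\|^2 .$$
Its labels do not depend on $W$. Its real data matrix stacks $\beta(I-W)$ on $I$, and has squared Frobenius norm at most
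$$2k(4\beta^2+1)\le\frac{72J}{(1-\rho)^2}=\kappa_\ell .$$

The Hessian is $A(I-\rho W)^*(I-\rho W)$, and the gradient at zero is $-A(I-\rho W)^*y$. Therefore
$$\frac{f(w)-f^*}{f(0)-f^*}=\|y-(I-\rho W)w\|^2 .$$
Each update is simulated by two queries to $W$ or $W^*$. Lemma 5 gives
$$\Lambda\le2+16J\sqrt{72J/\kappa_\ell}+2\log\kappa_\ell .$$
Since $\Lambda\ge C\log(2\kappa)$, it follows that $J\ge c_0\kappa_\ell^{1/3}\Lambda^{2/3}$.

*Second bound.* Take $X_\ell=0$ and $\rho=(\sqrt{\chi_\ell}-1)/(\sqrt{\chi_\ell}+1)$. Define $r_\ell$ by
$$\tfrac12\|w\|^2+r_\ell(w)=\frac{\|y-(I-\rho W)w\|^2}{2(1-\rho)^2}.$$
The Hessian lies between $I$ and $\chi_\ell I$, and a gradient costs two queries. For $\chi_\ell\ge2$, we have $\log(1/\rho)\le7/\sqrt{\chi_\ell}$. Lemma 5 gives
$$\Lambda\le2+56J/\sqrt{\chi_\ell}+2\log\chi_\ell ,$$
so $J\ge c_0\sqrt{\chi_\ell}\,\Lambda$.

In both cases, taking $C$ large forces $J\ge3$. Thus $T/T_\ell\ge N\ge J/3$, which completes the proof. ∎
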